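\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tth}{\tilde\theta}
\begin{document}

\title{Stein Estimation under Unknown Gaussian Dependence: Minimax Rates and a Phase Transition for Negative-binomial Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how well marginal parameters can be estimated from a single sample whose observations are coupled by a Gaussian copula with unknown correlation matrix. We assume that the smallest eigenvalue of this matrix is at least $1-r$, for a known $r\in(0,1)$, and that the parameter lies in a known compact set. No stationarity, ergodicity or decay of correlations is required, so the sample mean can be inconsistent. For the exponential and inverse Gaussian distributions, the minimax rate lies between $n^{-1/2}e^{c\sqrt{\ln n}}$ and $n^{-1/2}e^{C\sqrt{\ln n}}$ with $0<c<C$. For the negative-binomial distribution with mean $\mu$ and shape $\nu$, there is a sharp phase transition: a polynomial rate is attainable near $(\mu,\nu)$ if and only if
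\[
\frac{r}{1-r}\,\ln\Big(1+\frac{\nu}{\mu}\Big)<2\pi .
\]
Otherwise, no estimator beats the rate $\exp(-C(\ln\ln n)^2)$. The upper bounds are attained by estimators based on Stein identities, with weight functions chosen to be insensitive to the dependence.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Stein identity supplies one moment equation for every weight function, and solving its empirical version gives an estimator. This approach goes back to Arnold et al.\ (2001). Nik and Wei\ss\ (2023) worked it out for the exponential (Exp), inverse Gaussian (IG) and negative-binomial (NB) distributions, tuned the weight to reduce bias and variance, and proposed dependent data as a topic for further study. Ebner et al.\ (2023) proved consistency for stationary ergodic sequences, and asymptotic normality under weak dependence. For independent data, the weight function can improve on maximum likelihood (ML) only in higher-order terms. For strongly dependent data, we shall see that it can make the difference between inconsistency and an almost parametric rate. We also find out when neither a weight function nor any other method gives a polynomial rate.

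We work in the Gaussian copula model, a standard model for dependent non-Gaussian data and for count time series (Song, 2000; Jia et al., 2023):
\begin{equation}\label{model}
X_t=F_\theta^{-1}\big(\Phi(Z_t)\big),\quad t=1,\dots,n,\qquad (Z_1,\dots,Z_n)\sim \mathrm N(0,\Sigma).
\end{equation}
Here, $\Phi$ is the standard normal distribution function, $\varphi$ its density, and $\Sigma=(\rho_{st})$ an unknown correlation matrix. For a given $r\in(0,1)$, put $\sigma^2=1-r$ and $\kappa=r/(1-r)$, and define
\[
\mathcal E_n(r)=\{\Sigma:\lambda_{\min}(\Sigma)\ge1-r\}\ \subset\ \mathcal C_n(r)=\{\Sigma:\rho_{st}\le r\text{ for all }s\ne t\}.
\]
Membership in $\mathcal E_n(r)$ means that
\begin{equation}\label{nugget}
Z_t=\sqrt r\,Y_t+\sigma\varepsilon_t ,
\end{equation}
where $(Y_t)$ is an arbitrary centered Gaussian vector with unit variances and $(\varepsilon_t)$ is independent standard Gaussian white noise. This covers common shocks, unknown clusters, spatial fields with a nugget effect, and all stationary sequences whose spectral density is at least $(1-r)/(2\pi)$.

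The parameter ranges over a compact interval or rectangle $\Theta$ with nonempty interior, inside the open parameter space. We say that $\hat\theta$ \emph{attains the rate} $\delta_n$ over a class of matrices if $\Pro_{\theta,\Sigma}(|\hat\theta-\theta|>\delta_n)\to0$, uniformly over $\Theta$ and this class. We call $\delta_n$ a \emph{lower bound} if, for every nonconstant continuously differentiable $g:\Theta\to\mathbb R$ (for example the mean),
\[
\liminf_{n\to\infty}\ \inf_{\hat g}\ \sup_{\theta\in\Theta,\ \Sigma\in\mathcal E_n(r)}\Pro_{\theta,\Sigma}\big(|\hat g-g(\theta)|>\delta_n\big)\ \ge\ \tfrac12 ,
\]
where the infimum is over all estimators.

It is classical that Gaussian dependence has little effect on high-order Hermite components. If correlations decay polynomially, this gives root-$n$ limit theorems for functions of high Hermite rank (Breuer and Major, 1983). Schwartzman (2010) and Azriel and Schwartzman (2015) used the same expansion to describe the empirical distribution of strongly correlated normal variables, and Sun and Stephens (2018) fitted it to separate correlation from signal. High frequencies of the empirical characteristic function were used by Jin and Cai (2007) to estimate a null distribution. Our criteria are Stein discrepancies in the spirit of Barp et al.\ (2019). We are not aware of earlier minimax results for marginal parameters over $\mathcal E_n(r)$ or $\mathcal C_n(r)$. The difficulty is that the empirical distribution remains random in the limit, so there is no obvious consistent pilot estimator, and even identifiability has to be proved.

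Section~\ref{sec:exp} explains the method for the exponential distribution, and Section~\ref{sec:ig} treats the IG-distribution. In both cases, the minimax rate is almost, but not quite, $n^{-1/2}$. Section~\ref{sec:nb} contains the main result, the phase transition for the NB-distribution. Section~\ref{sec:concl} discusses limitations and open questions. The proofs are collected in Appendix~\ref{app}.

\section{Estimation of Exponential Distribution}\label{sec:exp}

Let $\theta=\lambda$ and $p_\theta(x)=\lambda e^{-\lambda x}$ for $x>0$. The Stein operator $\A_\theta f=f'-\lambda f$ satisfies $\E[\A_\theta f(X)]=0$ whenever $f(0)=0$ and $f(X),f'(X)$ are integrable (Stein et al., 2004). With a bar denoting sample means, the estimator of Nik and Wei\ss\ (2023) is $\hat\lambda_f=\overline{f'(X)}/\overline{f(X)}$. The choice $f(x)=x$ gives the ML estimator for independent data.

\begin{remark}
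No fixed weight $f\not\equiv0$ is consistent over $\mathcal E_n(r)$. Take $Y_1=\dots=Y_n=Y$ in \eqref{nugget}. Then $\overline{\A_\theta f(X)}\to\E[\A_\theta f(X)\mid Y]$. After multiplication by $\varphi(Y)$, this limit is a Gaussian convolution of a nonzero integrable function. It is therefore analytic in $Y$ and almost surely nonzero. As $\overline{f(X)}$ has a finite limit, $\hat\lambda_f\not\to\lambda$.
\end{remark}

We use oscillating weights instead. With the normal scores $z_\theta(x)=\Phi^{-1}(F_\theta(x))$, define
\begin{equation}\label{weights}
f_{\omega,\theta}(x)=\frac1{p_\theta(x)}\int_{-\infty}^{z_\theta(x)}\big(e^{i\omega z}-e^{-\omega^2/2}\big)\varphi(z)\,dz,\qquad\omega\in\mathbb R .
\end{equation}
The corresponding empirical Stein moments are
\begin{equation}\label{cmom}
c_\theta(\omega):=\overline{\A_\theta f_{\omega,\theta}(X)}=\frac1n\sum_{t=1}^ne^{i\omega z_\theta(X_t)}-e^{-\omega^2/2}.
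\end{equation}
At the true parameter, and for every $\Sigma\in\mathcal C_n(r)$,
\[
\E|c_\theta(\omega)|^2=\frac1{n^2}\sum_{s,t}e^{-(1-\rho_{st})\omega^2}-e^{-\omega^2}\ \le\ \frac1n+e^{-(1-r)\omega^2}.
\]
Hence, the dependence is harmless at frequencies above $\Omega=\sqrt{\ln n/(1-r)}$. We discard all lower frequencies and set
\begin{equation}\label{crit}
Q_n(\theta)=\int_{|\omega|>\Omega}\frac{|c_\theta(\omega)|^2}{\omega^2}\,d\omega,\qquad \hat\Theta=\{\theta\in\Theta:Q_n(\theta)\le1/n\}.
\end{equation}
At the true parameter, $\E[Q_n(\theta)]\le4/(n\Omega)$. So the compact set $\hat\Theta$ satisfies
\begin{equation}\label{cover}
\Pro_{\theta,\Sigma}(\theta\in\hat\Theta)\ge1-4/\Omega .
\end{equation}
Let $\hat\lambda$ be the largest element of $\hat\Theta$. Here and below, an estimator takes a fixed value in $\Theta$ if its defining set is empty.

\begin{theorem}\label{thm:exp}
Consider model \eqref{model} with exponential marginals. There are constants $0<c<C$, depending only on $r$ and $\Theta$, such that:
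\begin{itemize}
\item[(a)] $\hat\lambda$ attains the rate $n^{-1/2}e^{C\sqrt{\ln n}}$ over $\mathcal C_n(r)$;
\item[(b)] $n^{-1/2}e^{c\sqrt{\ln n}}$ is a lower bound.
\end{itemize}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:upc} and part (b) in Appendix~\ref{app:lowc}. Thus, over either class of matrices, every rate $n^{-1/2+\epsilon}$ is attainable, while $n^{-1/2}$ times a power of $\ln n$ is not.

Taking the largest element matters. For independent data, the normal scores computed with $\lambda/2$ are distributed like the minimum of two standard normal variables. Their characteristic function is bounded by $e^{-\omega^2/4}$, so for $r\ge1/2$, the value $\lambda/2$ also belongs to $\hat\Theta$ with high probability.

\section{Estimation of Inverse Gaussian Distribution}\label{sec:ig}

We parametrize $\mathrm{IG}(\mu,\lambda)$ by $\theta=(\theta_1,\theta_2)=(\lambda/(2\mu^2),\,\lambda/2)$, so that $p_\theta(x)\propto x^{-3/2}e^{-\theta_1x-\theta_2/x}$. The Stein operator of Koudou and Ley (2014) is
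\[
\A_\theta f(x)=2\mu^2x^2f'(x)-(\lambda x^2-\mu^2x-\lambda\mu^2)f(x)=\frac{\big(2\mu^2x^2p_\theta(x)f(x)\big)'}{p_\theta(x)} .
\]
If the weights \eqref{weights} are divided by $2\mu^2x^2$, then \eqref{cmom}--\eqref{cover} hold without change. This time, no selection rule is needed.

\begin{theorem}\label{thm:ig}
Consider model \eqref{model} with IG marginals, both parameters being unknown. There are constants $0<c<C$, depending only on $r$ and $\Theta$, such that:
\begin{itemize}
\item[(a)] every estimator $\hat\theta$ selected from $\hat\Theta$ attains the rate $n^{-1/2}e^{C\sqrt{\ln n}}$ over $\mathcal C_n(r)$;
\item[(b)] $n^{-1/2}e^{c\sqrt{\ln n}}$ is a lower bound.
\end{itemize}
\end{theorem}

The proof is again given in Appendices~\ref{app:upc} and~\ref{app:lowc}.

\begin{remark}
In particular, the mean $\mu$ can be estimated at an almost parametric rate even when $\overline X$ is inconsistent. The normal and lognormal families behave differently. Their location parameter is confounded with a common shock $Y$, and it cannot be estimated consistently over $\mathcal E_n(r)$.
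\end{remark}

\section{Estimation of Negative-binomial Distribution}\label{sec:nb}

The NB-distribution with mean $\mu$ and shape $\nu$ has probabilities $p_\theta(j)=\binom{\nu+j-1}{j}q^j(1-q)^\nu$ for $j\ge0$, where $q=\mu/(\mu+\nu)$. We use the parameter
\[
\theta=(\ell,\nu),\qquad \ell=-\ln q=\ln(1+\nu/\mu).
\]
Its Stein operator is $\A_\theta f(j)=q(\nu+j)f(j+1)-jf(j)$, see Brown and Phillips (1999). Since
\[
p_\theta(j)\,\A_\theta f(j)=(j+1)p_\theta(j+1)f(j+1)-jp_\theta(j)f(j),
\]
finitely supported weights $f$ produce exactly the finitely supported functions $\psi=\A_\theta f$ with mean zero.

A count only locates $Z_t$ between two thresholds, so the weights \eqref{weights} are not available. We therefore use all finitely supported weights, and judge each by its sensitivity to dependence. Let $p_\theta(j\mid y)=\Pro_\theta(X_t=j\mid Y_t=y)$ under \eqref{nugget}. For $\eta\in(0,1)$, put
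\[
N_\theta(\psi)=\sup_{y\in\mathbb R}\,e^{-(1-\eta)y^2/2}\Big|\sum_j\psi(j)p_\theta(j\mid y)\Big|+n^{-1/2}\max_j|\psi(j)| .
\]
The first term measures the effect of the dependence, and the second that of the sampling noise. Define the compact set
\[
\hat\Theta=\Big\{\theta\in\Theta:\ \big|\overline{\A_\theta f(X)}\big|\le N_\theta(\A_\theta f)\,\ln n\ \text{ for all finitely supported }f\Big\}.
\]
Let $\hat\theta$ be its element with the largest $\ell$, ties being broken by the largest $\nu$.

\begin{theorem}\label{thm:nb}
Consider model \eqref{model} with NB marginals, both parameters being unknown, and recall that $\kappa=r/(1-r)$.
\begin{itemize}
\item[(a)] Suppose that $\kappa\ell<2\pi$ on $\Theta$, and choose $\eta$ such that $(\kappa+\eta)\ell<2\pi$ on $\Theta$. Then $\hat\theta$ attains the rate $n^{-\gamma}$ over $\mathcal E_n(r)$, for some $\gamma=\gamma(r,\Theta,\eta)>0$.
\item[(b)] Suppose that $\kappa\ell>2\pi$ on $\Theta$. Then $\exp(-C(\ln\ln n)^2)$ is a lower bound, for some $C=C(r,\Theta)$.
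\end{itemize}
Consequently, a polynomial rate is attainable over $\mathcal E_n(r)$ on some neighborhood of $(\ell,\nu)$ if and only if $\kappa\ell<2\pi$.
\end{theorem}

Parts (a) and (b) are proved in Appendices~\ref{app:upnb} and~\ref{app:lownb}. The last statement follows because every neighborhood of a point with $\kappa\ell\ge2\pi$ contains a rectangle as in (b).

The condition asks for enough overdispersion. It is equivalent to
\[
\frac{\operatorname{Var}[X]}{\E[X]}>\frac1{1-e^{-2\pi(1-r)/r}},
\]
and the right-hand side is about $1.002$, $1.26$ and $1.99$ for $r=0.5$, $0.8$ and $0.9$.

\begin{remark}
The constant $2\pi$ arises as follows. Given $(Y_t)$, the average survival function of the $Z_t$ is entire, and the counts sample it at thresholds close to $\sqrt{2\ell j}$. As a function of $j$, it has exponential type at most about $\kappa\ell/2$ in the imaginary direction. By Carlson's theorem (Boas, 1954, Chapter~9), values at the integers determine such a function if the type is below $\pi$. Part (b) shows that above this value, a Gaussian copula can in fact imitate a change of the parameter.
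\end{remark}

\section{Conclusions}\label{sec:concl}

Under an unknown Gaussian copula in $\mathcal E_n(r)$, Stein identities with suitable weights recover exponential and IG parameters at the minimax rate, up to the constant in the factor $e^{C\sqrt{\ln n}}$. For NB counts, they give a polynomial rate in exactly the region where any estimator can.

The results are asymptotic. The estimators need the bound $r$ and have no closed form, and we have not optimized $c$, $C$ or $\gamma$. The lower bounds use hidden clusters, so they do not apply to the subclass of stationary sequences. It remains open what the best exponent is in Theorem~\ref{thm:nb}(a), and whether consistency at some slow rate is possible when $\kappa\ell>2\pi$.

\appendix
\section{Derivations}\label{app}

\subsection{Notation and Analytic Tools}

Throughout, $n$ is large, $L=\ln n$, $\bar\Phi=1-\Phi$, and $\varphi_\sigma$ is the $\mathrm N(0,\sigma^2)$ density. Positive constants $c,C$ may change from line to line. They never depend on $n$, $\Sigma$ or $\theta\in\Theta$. We use two standard facts.

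\emph{Inversion.} If $f$ is holomorphic on a domain and $|f(u)-u|\le1/4$, then $f$ has a holomorphic inverse at all points of the domain at distance more than one from its boundary. This follows from Rouch\'e's theorem.

\emph{Propagation of smallness.} Let $D$ be continued holomorphically along a fixed finite chain of discs, the first being centered in a real interval $I$. If $|D|\le M$ on all discs and $\int_I|D|\le\epsilon$, then
\begin{equation}\label{prop}
|D|\le C\epsilon^{\vartheta}M^{1-\vartheta}
\end{equation}
on fixed compact subsets of the discs, where $C$ and $\vartheta\in(0,1)$ depend only on the geometry. To see this, apply the two-constants theorem (Ransford, 1995, Section~4.3) to a primitive of $D$, disc by disc, and then use Cauchy's estimate.

\textbf{The normal tail.} For $\re z\ge0$ and $|z|$ large, the usual expansion of the error function gives
\begin{equation}\label{mills}
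-\ln\bar\Phi(z)=z^2/2+\ln z+O(1).
\end{equation}
Let $\mathcal P$ denote a region $\{u^2:\re u\ge C\}=\{w:|w|+\re w\ge2C^2\}$ with $C$ sufficiently large. Inverting the square root of \eqref{mills} yields a holomorphic function $\zeta$ on $\mathcal P$ with
\[
\bar\Phi(\zeta(w))=e^{-w},\qquad\zeta(w)^2=2w+O(\ln|w|),\qquad0\ne\zeta'(w)=O(|w|^{-1/2}).
\]
By \eqref{mills} and symmetry, $\Phi$ cannot tend to a finite limit other than $0$ or $1$ along a curve going to infinity. It also has no critical points. Hence, every local branch of $\Phi^{-1}$ can be continued along every path in $\mathbb C\setminus\{0,1\}$ (Nevanlinna, 1970, Chapter~XI).

\textbf{Regular tails.} We call $T_\theta$ a \emph{regular tail} if it is holomorphic on $\re x\ge C$ and
\begin{equation}\label{tail}
\ln T_\theta(x)=-\ell_\theta x+\beta_\theta\ln x+d_\theta+R_\theta(x),\qquad|R_\theta(x)|+|\nabla_\theta R_\theta(x)|\le C/|x|,
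\end{equation}
with $\ell_\theta>0$, $\beta_\theta$ and $d_\theta$ smooth in $\theta$. In the exponential case, $T_\theta(x)=e^{-\lambda x}$ is regular.

The IG-distribution has two regular tails. The first is $T^{(1)}_\theta(x)=1-F_\theta(x)$, which is proportional to
\[
x^{-3/2}e^{-\theta_1x}\int_0^\infty(1+t/x)^{-3/2}e^{-\theta_1t-\theta_2/(x+t)}\,dt .
\]
So it has $(\ell_\theta,\beta_\theta)=(\theta_1,-3/2)$. In the same way, $T^{(2)}_\theta(x)=F_\theta(1/x)$ has $(\ell_\theta,\beta_\theta)=(\theta_2,-1/2)$.

In the NB case, $\Pro(X\ge j)=T_\theta(j)$, where $T_\theta$ is the incomplete beta function
\begin{align}
T_\theta(s)&=\frac{(1-q)^\nu q^s}{\Gamma(\nu)}\sum_{k\ge0}q^k\,\frac{\Gamma(s+k+\nu)}{\Gamma(s+k+1)}\label{series}\\
&=1-\frac{\Gamma(s+\nu)}{\Gamma(s)\Gamma(\nu)}\int_q^1u^{s-1}(1-u)^{\nu-1}\,du.\label{beta}
\end{align}
On $\mathcal P$, we have $\Gamma(s+\nu)/\Gamma(s+1)=s^{\nu-1}(1+O(1/|s|))$. For $\re s\ge0$, this is Stirling's formula. For $\re s<0$, it follows from the reflection formula, because there $|\im s|\ge c|s|^{1/2}$. The region $\mathcal P$ is stable under $s\mapsto s+k$. Splitting the sum in \eqref{series} at $k=|s|/2$ shows that it equals $s^{\nu-1}(1-q)^{-1}(1+O(1/|s|))$. This also holds for complex $(q,\nu)$ near the real values, so Cauchy's estimate controls the gradient. Therefore, \eqref{tail} holds on all of $\mathcal P$, with $(\ell_\theta,\beta_\theta)=(\ell,\nu-1)$.

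For the NB case, we define $z_\theta(s)=\Phi^{-1}(1-T_\theta(s))$ for $s>0$, so that $X_t\ge j$ if and only if $Z_t>z_\theta(j)$. It extends to $\mathcal P$ as $\zeta(-\ln T_\theta(s))$, with
\begin{equation}\label{thr}
\re z_\theta(s)>0,\qquad z_\theta(s)^2=2\ell s+O(\ln|s|),\qquad\nabla_\theta z_\theta(s)=O(|s|^{1/2}).
\end{equation}
By inversion in the variable $\sqrt s$, it has a holomorphic inverse $s_\theta(z)\in\mathcal P$ on a half-plane $\re z\ge c_0$.

\subsection{A Stability Lemma}

The following lemma is the source of identifiability. It says that an entire function of $z_\theta$ cannot be well approximated by an entire function of $z_{\tth}$ unless $\tth$ is close to $\theta$.

\begin{lemma}\label{lem:stab}
Fix one of the three families and a compact interval $I\subset(0,\infty)$ of positive length. There are a closed disc $\mathbb D$ centered at $0$, a constant $C_1$, and sets $\mathcal Z_\theta\subset\mathbb D$ of at most $C_1$ points, with the following property. Let $\theta,\tth\in\Theta$ and $\delta=|\theta-\tth|$. In the exponential and NB cases, assume that $\ell_{\tth}\ge\ell_\theta$. Let $m\in(0,1)$ and $B\ge1$, and let $G,\tilde G$ be entire functions such that
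\begin{itemize}
\item[(i)] $|G'|\le1/m$ on $\mathbb D$ and $|G'|\ge m$ on $\mathcal Z_\theta$;
\item[(ii)] $|G-\tilde G|\le B\delta$ on $\mathbb D$;
\item[(iii)] $\int_I|G(z_\theta(x))-\tilde G(z_{\tth}(x))|\,dx\le\epsilon$.
\end{itemize}
Then $\delta\le C_mB^{C_1}\epsilon$, where $C_m$ depends only on $m$, $I$ and $\Theta$.
\end{lemma}

\begin{proof}
\emph{Step 1: another sheet.} We continue $z_\theta$ and $z_{\tth}$ from $I$ along a common path until they take the form
\begin{equation}\label{sheet}
z_\theta=A(T_\theta(x)),\qquad z_{\tth}=\tilde A(T_{\tth}(x))
\end{equation}
for large $\re x$ and bounded $\im x$. Here, $A$ and $\tilde A$ are holomorphic near $0$, and $A'(0)\ne0$.

In the exponential and NB cases, $1-T_\theta$ is holomorphic near $[0,\infty)$ and has a simple zero at $0$, see \eqref{beta}. For small $x>0$, we have $z_\theta=-\zeta(-\ln(1-T_\theta))$. Go clockwise around $0$ on a small circle $k$ times, and then move right along the real axis. If $k$ is a large fixed integer, the argument of $\zeta$ stays inside $\mathcal P$. This gives \eqref{sheet} with $A(T)=\tilde A(T)=-\zeta(2\pi ik-\ln(1-T))$.

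In the IG case, put $K_\theta=e^{2\lambda/\mu}>1$. The function
\[
F^*_\theta(u):=F_\theta(u^2)=\Phi\big(\sqrt\lambda\,(u/\mu-1/u)\big)+K_\theta\,\Phi\big(-\sqrt\lambda\,(u/\mu+1/u)\big),\quad u>0,
\]
extends to $\mathbb C\setminus\{0\}$, and $F^*_\theta(-u)=1+K_\theta-F^*_\theta(u)$. Join the positive to the negative axis by a path that avoids the discrete set where $F^*_\theta$ or $F^*_{\tth}$ equals $0$ or $1$. Both normal scores continue along it. On the negative axis, $z_\theta=\Psi(F^*_\theta)$ for a branch $\Psi$ of $\Phi^{-1}$ on the half-plane $\re w>1$. At $u=-\sqrt x$ and $u=-1/\sqrt x$, this reads $\Psi(K_\theta+T^{(1)}_\theta(x))$ and $\Psi(1+K_\theta-T^{(2)}_\theta(x))$. So \eqref{sheet} holds for both tails.

A path that works for one pair of parameters works for all nearby pairs. By compactness, finitely many paths suffice, each serving a product $V\times\tilde V$ of convex neighborhoods that are either equal or at positive distance. In both cases, $|z_\theta-z_{\tth}|\le C\delta$ along a fixed chain of discs following any compact part of the path. Let $\mathcal Z_\theta$ consist of the finitely many values $A(0)$. Let $\mathbb D$ contain all values of the normal scores along these paths, and the images of a fixed small disc under all the maps $A,\tilde A$.

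\emph{Step 2: eliminating $\tilde G$.} Let $D=G(z_\theta)-\tilde G(z_{\tth})$, continued to the sheet \eqref{sheet}. Write $\ell,\beta$ and $\tilde\ell,\tilde\beta$ for the coefficients in \eqref{tail} at $\theta$ and $\tth$. On a half-strip $\re x\ge C$, $|\im x|\le1$, Rouch\'e's theorem gives a holomorphic solution $h=h(x)$ of $\ln T_{\tth}(x+h)=\ln T_{\tth}(x)-2\pi i$, with
\[
h=\frac{2\pi i}{\tilde\ell}\Big(1+\frac{\tilde\beta}{\tilde\ell x}+O(|x|^{-2})\Big).
\]
By Cauchy's estimate, $|(R_\theta-R_{\tth})'(x)|\le C\delta/|x|^2$. Taking the increment of $\ln T_\theta-\ln T_{\tth}$ from $x$ to $x+h$, we get $T_\theta(x+h)=T_\theta(x)e^{E(x)}$ with
\begin{equation}\label{Ex}
E(x)=h\Big(\tilde\ell-\ell+\frac{\beta-\tilde\beta}x+O(\delta|x|^{-2})\Big).
\end{equation}
The term $\tilde G(z_{\tth})$ takes the same value at $x$ and $x+h$. Hence,
\[
D(x+h)-D(x)=T_\theta(x)\,\big(e^{E(x)}-1\big)\,J(x),
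\]
where $J(x)=\int_0^1(G\circ A)'\big((1-t)T_\theta(x)+tT_\theta(x+h)\big)\,dt$. The function $J$ is holomorphic and bounded by $C/m$ on the half-strip. It differs from $G'(A(0))A'(0)$ by at most $C|T_\theta(x)|/m$. So $|J|\ge cm$ at a real point that depends only on $m$.

Fix a large $x_1$, independent of $m$. Applying \eqref{prop} to $J$, we find $u_1\in[x_1,2x_1]$ and $u_2\in[3x_1,4x_1]$ with $|J(u_k)|\ge1/C_m$. Let $D^*$ be the maximum of $|D(x)|+|D(x+h)|$ over $[x_1,4x_1]$, and over both tails in the IG case. Then
\begin{equation}\label{eE}
|e^{E(u_k)}-1|\le C_mD^*,\qquad k=1,2.
\end{equation}

\emph{Step 3: recovering the parameter.} In the exponential and NB cases, $E(u_k)=2\pi i(1-\ell/\tilde\ell)+O(1/x_1)$ with $0\le1-\ell/\tilde\ell\le1-c$. So \eqref{eE} implies $|E(u_k)|\le C_mD^*$. As $1/u_1-1/u_2\ge1/(6x_1)$, solving \eqref{Ex} at the two points gives
\[
|\ell-\tilde\ell|+|\beta-\tilde\beta|\le C_mD^*+C\delta/x_1,
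\]
where the last $C$ does not depend on $x_1$. In the IG case, $\beta=\tilde\beta\ne0$, and
\[
E(u_1)-E(u_2)=2\pi i\,\beta\,\tilde\ell^{-2}(\tilde\ell-\ell)(1/u_1-1/u_2)+O(\delta/x_1^2).
\]
This has modulus below one, so by \eqref{eE} its modulus is at most $C_mD^*$. We obtain $|\ell-\tilde\ell|\le C_mD^*+C\delta/x_1$ for each tail, that is, for both coordinates of $\theta$. In all cases, a sufficiently large $x_1$ gives $\delta\le C_mD^*$.

Finally, (i) and (ii) give $|D|\le C_mB\delta$ along the whole chain of discs. By (iii) and \eqref{prop}, $\delta\le C_m\epsilon^\vartheta(B\delta)^{1-\vartheta}$, with $\vartheta$ independent of $m$. Solving for $\delta$ proves the lemma.
\end{proof}

\subsection{An Anti-concentration Lemma}

Condition (i) will be verified with the next lemma. For polynomials, sharper bounds are due to Carbery and Wright (2001). A similar rotation argument was used by Kane (2011).

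\begin{lemma}\label{lem:anti}
Let $Z$ be a centered Gaussian vector of any dimension, $Z^*$ an independent copy, and $Z(\tau)=Z\cos\tau+Z^*\sin\tau$. Let $F$ be entire with $|\E F(Z)|\ge c$ and $\E|F(Z(\tau))|^2\le C$ for $|\im\tau|\le c$. Then $\Pro(|F(Z)|\le m)\to0$ as $m\to0$, at a rate depending only on $c$ and $C$.
\end{lemma}

\begin{proof}
Put $f(\tau)=F(Z(\tau))$. Let $\mathcal F$ be the set of $2\pi$-periodic holomorphic functions on $|\im\tau|<c$ whose squared modulus has area integral at most $M$ over one period, and whose modulus reaches $c/2$ on the real line. This set is compact and does not contain the zero function. Hence, the fraction of $\tau\in[0,2\pi]$ at which a member of $\mathcal F$ has modulus at most $m$ is bounded by some $a_M(m)$, with $a_M(m)\to0$ as $m\to0$.

Both $\mathcal F$ and the law of $f$ are invariant under real shifts, so $\Pro(|f(0)|\le m,\ f\in\mathcal F)\le a_M(m)$. The variable $f(\pi/2)$ is independent of $f(0)$, and $\Pro(|f(\pi/2)|\ge c/2)\ge c^2/(4C)$ by Cauchy--Schwarz. Markov's inequality for the area integral now gives
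\[
\frac{c^2}{4C}\,\Pro(|f(0)|\le m)\le a_M(m)+\frac{4\pi cC}M .
\]
Let first $m\to0$ and then $M\to\infty$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:exp}(a) and~\ref{thm:ig}(a)}\label{app:upc}

Let $\theta$ be the true parameter and $\tth$ the estimate. By \eqref{cover}, we may assume that both lie in $\hat\Theta$. In the exponential case, this implies $\tth\ge\theta$. Define
\[
G(z)=\Phi(z)+\frac1{2\pi}\int_{|\omega|\le\Omega}\frac{c_\theta(\omega)}{-i\omega}\,e^{-i\omega z}\,d\omega ,
\]
and define $\tilde G$ in the same way from $c_{\tth}$. We check the conditions of Lemma~\ref{lem:stab} with $I=[1,2]$.

\emph{Condition (iii).} By Plancherel's theorem, the squared $L^2$-distance between $G$ and the empirical distribution function of the $z_\theta(X_t)$ is $Q_n(\theta)/(2\pi)\le1/n$. The same holds for $\tilde G$ and $\tth$. So both $G\circ z_\theta$ and $\tilde G\circ z_{\tth}$ are within $Cn^{-1/2}$, in $L^1(I)$, of the empirical distribution function of the $X_t$. We can take $\epsilon=Cn^{-1/2}$.

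\emph{Condition (ii).} As $\varphi\ge c\,\Phi\bar\Phi$, we have $|\nabla_\theta z_\theta|\le C|\nabla_\theta\ln F_\theta|+C|\nabla_\theta\ln(1-F_\theta)|$. This is at most $C(1+x)$ in the exponential case and, by \eqref{tail}, at most $C(1+x+1/x)$ in the IG case. These bounds have finite means. So with probability at least $1-C/L$, we have $|c_\theta(\omega)-c_{\tth}(\omega)|\le L|\omega|\delta$ for all $\omega$. We can then take $B=e^{C\Omega}$.

\emph{Condition (i).} The derivative $G'(z)=\varphi(z)+(2\pi)^{-1}\int_{|\omega|\le\Omega}c_\theta(\omega)e^{-i\omega z}d\omega$ is an entire function of $(Z_t)$ with mean $\varphi(z)$, and $|\varphi|\ge c$ on $\mathbb D$. Suppose that $\cosh(2\im\tau)\le1+\sigma^2/2$ and $|\omega|\le\Omega$. Then $1/n\le e^{-\sigma^2\omega^2}$, and therefore
\[
\E\Big|\frac1n\sum_te^{i\omega Z_t(\tau)}\Big|^2=\frac1{n^2}\sum_{s,t}e^{-\omega^2(1-\rho_{st}\cosh(2\im\tau))}\le2e^{-\sigma^2\omega^2/2}.
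\]
By Minkowski's inequality, $\E\sup_{\mathbb D}|G'|^2\le C$, also when $Z$ is replaced by $Z(\tau)$. Markov's inequality and Lemma~\ref{lem:anti} show that (i) fails with a probability that tends to zero as $m\to0$, uniformly in $n$, $\theta$ and $\Sigma$.

Outside these exceptional events, $\delta\le C_mn^{-1/2}e^{C\Omega}$ with $C$ independent of $m$. For each fixed $m$, this is eventually below $n^{-1/2}e^{(C+1)\Omega}$. Letting $n\to\infty$ and then $m\to0$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:nb}(a)}\label{app:upnb}

\emph{Step 1: two mixtures.} Let $\hat p$ be the empirical probability mass function, $M_0$ the empirical distribution of the $Y_t$, and $e_0=\hat p-\int p_\theta(\cdot\mid y)\,dM_0(y)$. The $X_t$ are independent given $(Y_t)$, so $\E\|e_0\|_1\le\sum_j\sqrt{p_\theta(j)/n}\le Cn^{-1/2}$. Also, $\E\int e^{(1-\eta)y^2/2}dM_0=\eta^{-1/2}$. With probability at least $1-C/L$, we thus have $\|e_0\|_1\le Ln^{-1/2}$ and $\int e^{(1-\eta)y^2/2}dM_0\le L$. We work on this event. It implies $\theta\in\hat\Theta$, so the estimate $\tth$ satisfies $\ell_{\tth}\ge\ell_\theta$.

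On finitely supported $\psi$ with mean zero under $\tth$, the functional $\psi\mapsto\sum_j\psi(j)\hat p(j)$ is bounded by $L\,N_{\tth}(\psi)$. Apply the Hahn--Banach theorem in the direct sum of the spaces of continuous functions and of sequences that vanish at infinity. This gives
\[
\hat p=\int p_{\tth}(\cdot\mid y)\,dM(y)+e_1+d\,p_{\tth},
\]
with a signed measure $M$ satisfying $\int e^{(1-\eta)y^2/2}d|M|\le L$, with $\|e_1\|_1\le Ln^{-1/2}$, and with a scalar $d$. Summing over $j$ shows that $|d|\le3L$. Let $M_1$ be $M$ plus $d$ times the standard normal law, and put
\[
G_k(z)=\int\bar\Phi\Big(\frac{z-\sqrt r\,y}\sigma\Big)\,dM_k(y),\qquad D(s)=G_0(z_\theta(s))-G_1(z_{\tth}(s)).
\]
At an integer $j\ge1$, both terms of $D$ approximate $\sum_{i\ge j}\hat p(i)$. So $|D(j)|\le2Ln^{-1/2}$.

\emph{Step 2: growth.} For real $a,b$, we have $|\bar\Phi(a+ib)|\le e^{b^2/2}\bar\Phi(a)\le e^{(b^2-a_+^2)/2}$. If $x=\sigma a+\sqrt r\,y\ge0$, then $a_+^2+y^2\ge x^2$ by Cauchy--Schwarz. Hence, for all $z$,
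\begin{equation}\label{growth}
|G_k(z)|\le CL\exp\Big(\frac{(\im z)^2}{2\sigma^2}-\frac{1-\eta}2(\re z)_+^2\Big).
\end{equation}
For $z=z_\theta(s)$ with $\re s$ large, \eqref{thr} gives
\[
(\im z)^2\le\ell|\im s|+O(\ln|s|),\qquad(\re z)^2\ge\ell(|\im s|+\re s)-O(\ln|s|),
\]
and likewise for $\tth$. Recall that $\sigma^{-2}-1=\kappa$ and $(\kappa+\eta)\ell/2<\pi$ on $\Theta$. So there are $b<\pi$ and an integer $j_0$ such that
\[
|D(s)|\le CL\,e^{b|\im s|}\qquad\text{for }\re s\ge j_0 .
\]

\emph{Step 3: a quantitative form of Carlson's theorem.} Choose $\alpha\in(0,1)$ with $b+\alpha\pi/2<\pi$, and let $k(u)=(L/4)^{\alpha u}/\Gamma(1+\alpha u)$. For a real non-integer $w\ge1/\alpha$, integrate
\[
u\longmapsto\frac{D(j_0+u)\,k(u)}{(u-w)\sin\pi u}
\]
over the boundary of $\{\re u>1/2,\ |u|<j+1/2\}$, and let the integer $j$ tend to infinity. By Stirling's formula, the arcs contribute nothing in the limit, and the line $\re u=1/2$ contributes at most $CL^2$. The inequality $x^t\le e^x\,\Gamma(1+t)$, with $x=L/2$, gives $k(j)\le2^{-\alpha j}\sqrt n$. So the residues at the integers, multiplied by $|\sin\pi w|$, add up to at most $CL$ in modulus. The remaining residue, at $u=w$, therefore satisfies $|D(j_0+w)|\,k(w)\le CL^2$. As $\Gamma(1+t)\le t^t$ for $t\ge1$, we conclude that
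\begin{equation}\label{carlson}
|D(s)|\le CL^2\,(4s/L)^{\alpha(s-j_0)}\qquad\text{for real }s\ge j_0+1/\alpha .
\end{equation}

On $\re z\ge c_0$, put $H(z)=z_\theta(s_{\tth}(z))$ and $\Delta(z)=D(s_{\tth}(z))=G_0(H(z))-G_1(z)$. By \eqref{thr}, $|H(z)-z|\le C\delta|z|$ with $\delta=|\theta-\tth|$. As $M_0$ is a probability measure, $|G_0'(z)|\le Ce^{(\im z)^2/(2\sigma^2)}$. Together with \eqref{growth}, this gives a constant $C_0$ such that
\begin{equation}\label{rough}
|G_0(H(z))-G_0(z)|\le C\delta e^{C_0|z|^2},\qquad|\Delta(z)|\le CLe^{C_0|z|^2},\qquad|G_k(z)|\le CLe^{C_0|z|^2}.
\end{equation}
The last bound holds on all of $\mathbb C$.

Let $\varrho=\sqrt{aL}$ with a small constant $a>0$. On $[\varrho,2\varrho]$, the value $s_{\tth}(z)$ is of order $\varrho^2$, so \eqref{carlson} gives $|\Delta|\le CL^2(Ca)^{c\varrho^2}$. Apply \eqref{prop} to $z\mapsto\Delta(\varrho z)$. For any given $K$, we can then choose $a$ so small that
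\begin{equation}\label{vertical}
|\Delta(\varrho+iy)|\le e^{-K^2\varrho^2}\qquad\text{for }|y|\le K\varrho .
\end{equation}

\emph{Step 4: return to a fixed interval.} Lemma~\ref{lem:stab} needs smallness on a fixed interval, whereas \eqref{vertical} holds at distance $\varrho$ from the origin. We bridge this gap by replacing $G_1$ with another entire function. Put $C_2=C_0+1$ and
\[
f(z)=\big(G_0(H(z))-G_0(z)\big)e^{C_2z^2},\qquad\hat f(\xi)=\frac1{2\pi i}\int_{\re z=x}f(z)e^{\xi z}\,dz .
\]
By \eqref{rough}, $|f(x+iy)|\le C\delta e^{2C_2x^2-y^2}$. So $\hat f$ does not depend on $x\ge c_0$, Fourier inversion gives $f(z)=\int_{\mathbb R}\hat f(\xi)e^{-\xi z}d\xi$, and
\begin{equation}\label{lap1}
|\hat f(\xi)|\le C\delta\,e^{2C_2x^2+\xi x}\qquad\text{for all }\xi\in\mathbb R,\ x\ge c_0 .
\end{equation}
Let $N>1$ be a constant and $\xi\in[\varrho,N\varrho]$. Write $f=(G_1-G_0)e^{C_2z^2}+\Delta e^{C_2z^2}$. The first summand is entire. Integrating it along $x=-\xi/(4C_2)$ bounds its transform by $CLe^{-\xi^2/(8C_2)}$. Integrate the second summand along $x=\varrho$. By \eqref{rough} and \eqref{vertical}, its transform is at most $CLe^{(N+2C_2-K^2)\varrho^2}$. With $K^2=N+2C_2+1$, we get
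\begin{equation}\label{lap2}
|\hat f(\xi)|\le e^{-c\varrho^2}\qquad\text{for }\xi\in[\varrho,N\varrho].
\end{equation}

Choose $I$ such that $z_\theta(I)\subset[c_0+1,\infty)$ for all $\theta\in\Theta$, and define
\[
\tilde G(z)=G_0(z)+e^{-C_2z^2}\int_{-\infty}^{\varrho}\hat f(\xi)e^{-\xi z}\,d\xi .
\]
Use \eqref{lap1} with a large $x$ for $\xi\le0$, and with $x=c_0$ for $\xi>0$. This shows that $\tilde G$ is entire and that $|\tilde G-G_0|\le\delta e^{C_3\varrho}$ on $\mathbb D$, where $C_3$ does not depend on $N$ or $a$. For real $z\ge c_0+1$, \eqref{lap1} and \eqref{lap2} give
\[
|G_0(H(z))-\tilde G(z)|\le\int_\varrho^\infty|\hat f(\xi)|e^{-\xi z}\,d\xi\le e^{-c\varrho^2}+C\delta e^{-N\varrho}.
\]
Since $H(z_{\tth}(x))=z_\theta(x)$, these are conditions (ii) and (iii) of Lemma~\ref{lem:stab} for $G=G_0$.

For condition (i), note that $G_0'(z)=-n^{-1}\sum_t\varphi_\sigma(z-\sqrt r\,Y_t)$ is bounded on $\mathbb D$ and has mean $-\varphi(z)$. The imaginary part of $Y_t(\tau)$ is centered normal with variance $\sinh^2(\im\tau)$, and $|\varphi_\sigma(w)|\le Ce^{(\im w)^2/(2\sigma^2)}$. So Lemma~\ref{lem:anti} applies to the vector $(Y_t)$, and the probability that (i) fails tends to zero uniformly as $m\to0$. If (i) holds, then
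\[
\delta\le C_me^{C_1C_3\varrho}\big(e^{-c\varrho^2}+\delta e^{-N\varrho}\big).
\]
Take $N=C_1C_3+2$, which fixes $K$ and then $a$. For large $n$, we get $\delta\le e^{-c\varrho^2/2}=n^{-ca/2}$, and the exponent does not depend on $m$. Letting $n\to\infty$ and then $m\to0$ finishes the proof.\qed

\subsection{A General Lower Bound}

We combine a duality argument, in the spirit of Polyanskiy and Wu (2019), with the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

Let $\theta$ move at unit speed along a segment in $\Theta$, and denote the derivative along it by a dot. Write $p=p_\theta$, and let $p(\cdot\mid y)$ be the conditional density or mass function of $X$ given $Y=y$ in \eqref{nugget}. Let $\|\psi\|_2$ be the $L^2(p)$-norm, and let $k_y(z)=\varphi_\sigma(y-\sqrt r\,z)$ be the conditional density of $Y$ given $Z=z$. Put $R=3\sqrt L$. The symbol $\Lambda$ stands for any quantity of the form $\exp(C(\ln L)^2)$. For an entire function $g$, define
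\[
\|g\|_*=\sup_z\frac{|g(z)|\,e^{-\kappa(\im z)^2/2}}{\chi(|z|)},\qquad\chi(t)=\exp\big(C_\chi\ln^2(e+t)\big),
\]
where $C_\chi\ge1$ is any fixed constant.

\begin{lemma}\label{lem:low}
Suppose that the following holds along the segment, for some $B_n\ge1$. For all $y$, $\|\dot p(\cdot\mid y)\|_1\le C(1+|y|)^C$. For $|y|\le R$, there is an entire function $g_y$ with $\|g_y\|_*\le B_n$ such that, for all bounded $\psi$,
\begin{equation}\label{hyp}
\Big|\varphi(y)\int\psi\,\dot p(\cdot\mid y)-\E[\psi(X)g_y(Z)]\Big|\le B_nn^{-1/2}\|\psi\|_2 .
\end{equation}
Then there is a prior on $\mathcal E_n(r)$ under which the laws of the sample at any two points $\theta_0,\theta_1$ of the segment have total variation distance at most $\Lambda B_n|\theta_0-\theta_1|+o(1)$. If the hypothesis holds for all segments, then $1/(\Lambda B_n)$ is a lower bound for a suitable $\Lambda$.
\end{lemma}

\begin{proof}
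\emph{Step 1: a sampling inequality.} For bounded $\psi$, put
\[
U(y)=\E[\psi(X)k_y(Z)]=\varphi(y)\int\psi\,p(\cdot\mid y).
\]
The mean value property of $z\mapsto g(t+z)e^{\kappa z^2/4}$ under a radial Gaussian weight gives the reproducing formula of Bargmann (1961): for real $t$,
\[
g(t)=\frac\kappa{2\pi}\int_{\mathbb C}g(z)\,e^{-\kappa(\bar z-t)^2/4-\kappa(\im z)^2}\,dA(z),
\]
where $dA$ is area measure. We bound $V(z)=\E[\psi(X)e^{-\kappa(\bar z-Z)^2/4}]$ in two ways. It is a constant multiple of $\int e^{-\kappa(\bar z-y/\sqrt r)^2/2}U(y)\,dy$, so $|V(z)|\le C\|U\|_\infty e^{\kappa(\im z)^2/2}$. By Cauchy--Schwarz, also $|V(z)|\le\|\psi\|_2\,e^{\kappa(\im z)^2/4-c(\re z)^2}$. Using the first bound for $|z|\le L$ and the second for $|z|>L$, we obtain
\begin{equation}\label{samp}
|\E[\psi(X)g(Z)]|\le\|g\|_*\big(\Lambda\|U\|_\infty+n^{-1}\|\psi\|_2\big).
\end{equation}
Since $\|\partial_yk_y\|_*\le C$, this implies $\|U'\|_\infty\le\Lambda\|U\|_\infty+Cn^{-1}\|\psi\|_2$. For $|y|>R$, we have $|U(y)|\le C\varphi(y)^{1/2}\|\psi\|_2\le n^{-1}\|\psi\|_2$. We can therefore divide $[-R,R]$ into $J\le\Lambda$ equal cells $I_i$, of length at most $1/R$, such that for any choice of $y_i\in I_i$,
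\[
\|U\|_\infty\le2\max_i|U(y_i)|+Cn^{-1}\|\psi\|_2 .
\]
Combine this with \eqref{hyp} and \eqref{samp}, all applied to $\psi-\E[\psi(X)]$. For $|y|\le R$, it follows that
\begin{equation}\label{dual}
\Big|\int\psi\,\dot p(\cdot\mid y)\Big|\le\frac{\Lambda B_n}{\varphi(y)}\bigg(\max_i\varphi(y_i)\Big|\int\psi\,\big(p(\cdot\mid y_i)-p\big)\Big|+\frac{\|\psi\|_2}{\sqrt n}\bigg).
\end{equation}

\emph{Step 2: the prior.} We also write $\Phi$ for the standard normal law. For each cell, take a group of $N_i=\lceil L/\Phi(I_i)\rceil$ standard normal variables $W_{ia}$, with weights $w_{ia}=(1+\xi_{ia})/(4JN_i)$. The $\xi_{ia}$ have density $\cos^2(\pi\xi/2)$ on $(-1,1)$, and all these variables are independent. The weights sum to at most $1/2$. Given the weights, each index $t$ independently receives the label $(i,a)$ with probability $w_{ia}$, and then $Y_t=W_{ia}$. An index without a label gets its own independent standard normal $Y_t$.

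The labels are independent of $W$. Given the labels, $(Y_t)$ is thus Gaussian with unit variances, and we have defined a prior on $\mathcal E_n(r)$ that does not involve $\theta$. Given $(W,\xi)$ instead, the $X_t$ are independent with density
\[
\bar p=\int p(\cdot\mid y)\,dM(y)\ge p/2,\qquad M=\Phi+\sum_{i,a}w_{ia}(\delta_{W_{ia}}-\Phi).
\]
Let $M^*=\Phi+\sum_{i,a}\delta_{W_{ia}}/(2JN_i)$, whose expectation is $\frac32\Phi$. With probability $1-o(1)$, every group $i$ has a member $y_i$ in $I_i$, and
\begin{equation}\label{good}
\int_{|y|\le R}\frac{dM^*}\varphi\le L,\qquad\int_{|y|>R}(1+|y|)^C\,dM^*\le n^{-2}.
\end{equation}
Indeed, the first property fails with probability at most $Je^{-L}$, and \eqref{good} follows from Markov's inequality. Condition on such a $W$, select the first suitable member of each group, and condition on all $\xi_{ia}$ except those of the selected members. The remaining variables $\xi=(\xi_1,\dots,\xi_J)$ keep their product density, which we call $\varpi$. Now,
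\[
M=M^{(0)}+\sum_i\xi_iM^{(i)},\qquad M^{(i)}=w_i(\delta_{y_i}-\Phi),\qquad w_i=\frac1{4JN_i}\ge\frac{\varphi(y_i)}\Lambda ,
\]
and $|M^{(i)}|\le M^*$ for $0\le i\le J$.

\emph{Step 3: hiding the parameter.} Integrate \eqref{dual} over $|y|\le R$ against each $M^{(i)}$, and use \eqref{good}. By the Hahn--Banach theorem, each resulting functional of $\psi$ is a linear combination of the functionals in the maximum in \eqref{dual}, plus an $L^2(p)$-functional, with the corresponding norm bounds. Since $\partial_{\xi_i}\bar p=w_i(p(\cdot\mid y_i)-p)$, we obtain
\[
\dot{\bar p}=\sum_ib_i(\xi)\,\partial_{\xi_i}\bar p+e_\xi\,p+d_\xi .
\]
Here, the $b_i$ are affine functions with coefficients bounded by $\Lambda B_n$, $\int e_\xi p=0$, and $\|e_\xi\|_2\le\Lambda B_nn^{-1/2}$. The term $d_\xi$ collects the contribution of $|y|>R$, so $\|d_\xi\|_1\le\Lambda n^{-2}$.

The conditional density of the sample is $P_\theta=\int\bar p^{\otimes n}\varpi(\xi)\,d\xi$. Differentiate it and insert the decomposition above. For the first term, integrate by parts in $\xi$. For the second, use that $\sum_t(e_\xi p/\bar p)(X_t)$ is a sum of independent centered variables. This gives
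\[
\|\dot P_\theta\|_1\le\int|\operatorname{div}(b\,\varpi)|\,d\xi+\sqrt{2n}\,\sup_\xi\|e_\xi\|_2+n\sup_\xi\|d_\xi\|_1\le\Lambda B_n .
\]
Integrating along the segment and averaging over the conditioning proves the first claim.

For the second claim, choose a segment on which the target functional has a nonvanishing derivative, and two points on it at distance $1/(L\Lambda B_n)$. The total variation distance between the two mixtures tends to zero. So for any estimator, the two probabilities of an error of at least half the difference of the functional add up to at least $1-o(1)$. Enlarging $\Lambda$ absorbs $L$ and the constants.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:exp}(b) and~\ref{thm:ig}(b)}\label{app:lowc}

Let $x(z)=F_\theta^{-1}(\Phi(z))$, $S(z)=(\dot p/p)(x(z))$ and $v(z)=\dot z_\theta(x(z))$. Differentiating $\varphi(y)p(x\mid y)=p(x)k_y(z_\theta(x))$ gives
\[
\varphi(y)\,\dot p(x\mid y)=p(x)\,h_y(z_\theta(x)),\qquad h_y=Sk_y+vk_y'.
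\]
We claim that $S$ and $v$ are holomorphic and $O(1+|z|^2)$ on a strip $|\im z|\le c$. The function $x(z)$ is holomorphic and nonzero near any compact real interval. As $\re z\to+\infty$ in the strip, inverting the square root of $-\ln T_\theta$ and using \eqref{mills} shows that $x(z)$ is holomorphic with $x(z)\sim z^2/(2\ell_\theta)$. As $\re z\to-\infty$, the same argument gives $1/x(z)\sim z^2/(2\theta_2)$ in the IG case. In the exponential case, $x(z)=-\ln(1-\Phi(z))/\lambda$ is holomorphic and bounded there. The score is affine in $x$ (Exp) or in $(x,1/x)$ (IG), which proves the claim for $S$. For $v$, it follows from $(\varphi v)'=\varphi S$, that is, from
\[
v(z)=\mp\int_0^\infty S(z\pm t)\,e^{\mp zt-t^2/2}\,dt\qquad\text{for }\pm\re z\ge0 .
\]

The claim gives $\|\dot p(\cdot\mid y)\|_1\le C(1+|y|)^C$. For $|y|\le R$, a contour shift shows that the Fourier transform of $h_y$ is bounded by $\Lambda e^{-c|\omega|}$. Let $g_y$ be the inverse transform restricted to $|\omega|\le\sqrt{\kappa L}$. Then $|h_y-g_y|\le\Lambda e^{-c\sqrt{\kappa L}}$ on the real line. Moreover, $|\omega\im z|\le\omega^2/(2\kappa)+\kappa(\im z)^2/2$ gives
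\[
\|g_y\|_*\le\Lambda\int_{|\omega|\le\sqrt{\kappa L}}e^{\omega^2/(2\kappa)-c|\omega|}\,d\omega\le\Lambda\sqrt n\,e^{-c\sqrt{\kappa L}}.
\]
So Lemma~\ref{lem:low} applies with $B_n=\Lambda\sqrt n\,e^{-c\sqrt{\kappa L}}$. As $\Lambda=e^{o(\sqrt L)}$, the result follows.\qed

\subsection{Proof of Theorem~\ref{thm:nb}(b)}\label{app:lownb}

\emph{Step 1: reduction to interpolation.} Put $t_j=z_\theta(j)$ and $v_j=\dot z_\theta(j)$ for $j\ge1$. Since $\Pro(X\ge j\mid Y=y)=\bar\Phi((t_j-\sqrt r\,y)/\sigma)$, \eqref{thr} gives $\|\dot p(\cdot\mid y)\|_1\le C(1+|y|)^2$, and
\[
\varphi(y)\sum_j\psi(j)\,\dot p(j\mid y)=\sum_{j\ge1}\big(\psi(j-1)-\psi(j)\big)\,\varphi(t_j)\,v_jk_y(t_j).
\]
Suppose that for $|y|\le R$, we can find an entire function $f$ with
\begin{equation}\label{interp}
f(t_j)=v_jk_y(t_j)\quad\text{for all }j\ge1,\qquad\|f\|_*\le\Lambda .
\end{equation}
Put $g_y(z)=f'(z)-zf(z)$, so that $\varphi g_y=(\varphi f)'$. Integrating between consecutive thresholds shows that the left-hand side of \eqref{hyp} is zero. On a disc of radius $1/(1+|z|)$ around $z$, the weight $e^{\kappa(\im z)^2/2}$ varies by a bounded factor. So Cauchy's estimate gives $\|g_y\|_*\le\Lambda$, after enlarging $C_\chi$. Lemma~\ref{lem:low} with $B_n=\Lambda$ then proves the theorem. It remains to construct $f$. In doing so, we enlarge $C_\chi$ finitely often.

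\emph{Step 2: an entire function vanishing at the thresholds.} Choose $j_0$ such that $t_{j_0-1}>c_0$, $t_{j_0}^2\ge2\ell$, and $|t_j|<t_{j_0}$ for $j<j_0$, uniformly on $\Theta$. By \eqref{thr}, the numbers $a_j=t_j^2/(2\ell)$ satisfy $a_j=j+O(\ln j)$. Put
\[
\Pi(w)=\prod_{j\ge j_0}\big(1-w^2/a_j^2\big).
\]
The counting function $\mathcal N(t)$ of these $a_j$ vanishes for $t<1$ and differs from $\lfloor t\rfloor$ by $O(\ln(e+t))$. Integration by parts gives
\[
\ln|\Pi(w)|-\ln\Big|\frac{\sin\pi w}{\pi w}\Big|=-\re\int_1^\infty\frac{2w^2\,(\mathcal N(t)-\lfloor t\rfloor)}{t\,(t^2-w^2)}\,dt .
\]
Fix a small $\epsilon>0$. If $|\im w|\ge\epsilon|w|$, then $|t^2-w^2|\ge c(t+|w|)^2$, and so
\begin{equation}\label{prod}
\ln|\Pi(w)|=\pi|\im w|+O\big(\ln^2(e+|w|)\big).
\end{equation}
For fixed $|w|$, the modulus of each factor of $\Pi$ increases with $|\im w|$. For the remaining $w$, we thus have $\ln|\Pi(w)|\le\pi\epsilon|w|+O(\ln^2(e+|w|))$.

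Let $b=\pi/(2\ell)$. The assumption $\kappa\ell>2\pi$ says that $\kappa>4b$. So the equation
\[
a\,(\kappa/2-a)=b^2
\]
has a root $a\in(0,b)$. Define $P(z)=\Pi(z^2/(2\ell))\,e^{-az^2}$. Wherever \eqref{prod} applies,
\begin{align*}
\ln|P(z)|&=2b\,|\re z\,\im z|-a\big((\re z)^2-(\im z)^2\big)+O\big(\ln^2(e+|z|)\big)\\
&=\frac\kappa2(\im z)^2-a\Big(|\re z|-\frac ba|\im z|\Big)^2+O\big(\ln^2(e+|z|)\big).
\end{align*}
Take $\epsilon$ so small that $b\epsilon\le a$ and that \eqref{prod} applies on the rays $b|\im z|=a\re z$. Where \eqref{prod} does not apply, $\ln|P(z)|\le2a(\im z)^2+O(\ln^2(e+|z|))$, and $2a<\kappa/2$. Hence, $\|P\|_*\le C$.

Let $\mathcal D=\{z:\re z>(t_{j_0-1}+t_{j_0})/2,\ b|\im z|<a\re z\}$. Its boundary consists of parts of the two rays, where the square above vanishes, and of a vertical segment that contains no zero of $P$. Therefore,
\begin{equation}\label{Plow}
|P(u)|\ge c\,e^{\kappa(\im u)^2/2}/\chi(|u|)\qquad\text{for }u\in\partial\mathcal D .
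\end{equation}

\emph{Step 3: the interpolant.} The function $v(z)=\dot z_\theta(s_\theta(z))$ is holomorphic and $O(|z|)$ on $\re z\ge c_0$, and $v(t_j)=v_j$ for $j\ge j_0$. Moreover,
\[
|k_y(u)|=C\exp\Big(\frac\kappa2(\im u)^2-\frac\kappa2\big(\re u-y/\sqrt r\big)^2\Big).
\]
By \eqref{Plow}, $\int_{\partial\mathcal D}|vk_y/P|\,|du|\le\Lambda$ for $|y|\le R$. Orient $\partial\mathcal D$ positively, and define for $z\notin\partial\mathcal D$
\[
f_0(z)=\mathbf 1_{\mathcal D}(z)\,v(z)k_y(z)-\frac{P(z)}{2\pi i}\int_{\partial\mathcal D}\frac{v(u)k_y(u)}{P(u)\,(u-z)}\,du .
\]
The jumps of the two terms across $\partial\mathcal D$ cancel, so $f_0$ extends to an entire function. As $P(t_j)=0$ and $t_j\in\mathcal D$ for $j\ge j_0$, it takes the required values at these thresholds. Furthermore,
\[
|f_0(z)|\le\Lambda\,\chi(|z|)\,e^{\kappa(\im z)^2/2}\big(1+1/\operatorname{dist}(z,\partial\mathcal D)\big).
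\]
Averaging the subharmonic function $\ln|f_0|$ over the disc of radius $1/(1+|z|)$ around $z$ replaces the last factor by $C(1+|z|)$. Thus, $\|f_0\|_*\le\Lambda$.

Finally, $P(t_j)\ne0$ for $j<j_0$. Add to $f_0$ the product of $P$ and a polynomial of degree less than $j_0$, chosen to give the required values at these remaining thresholds. Its coefficients are bounded by $\Lambda$. The resulting function $f$ satisfies \eqref{interp}, which proves Theorem~\ref{thm:nb}(b).\qed

\end{document}
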